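# How Far Ahead Must a Tidal Port Look? The Exact Forecast Horizon for Punctual Service with Uniform Staging Anchorages

Claude

*Autonomous unpublished manuscript*

## Abstract

A tidal port must commit vessels to its navigation channel before it has seen the whole berth plan. One decision can displace a chain of vessels that extends arbitrarily far into the future, so it is not clear that any bounded lookahead is safe. This paper shows that a bounded lookahead is safe because tidal windows are nested. We use the model of Jia, Li, and Xu (2019) with uniform staging anchorages, meaning that they have equal travel times and require a detour of one time unit. Suppose that each vessel's earliest and latest punctual channel entry times differ by at most $W$. We give a rule that looks $W-1$ time units ahead, apart from fixed travel-time offsets, and executes without tardiness every berth plan that could be so executed with complete foresight. The rule works for any tide, lets both traffic lanes share the anchorages, and needs no additional capacity. A lookahead of $W-2$ is not enough. If unrestricted vessels share the channel with vessels whose periodic windows are not nested, no finite lookahead is enough. With $c$ times the channel capacity and enough anchorages, the least safe lookahead is $W/c+O(1)$ for fixed $c$. If late berthing is allowed and the goal is only to serve every vessel, finite lookahead costs $\Theta(W)$ additional anchorages in the worst case, where $W$ now includes the allowed delay.

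**Keywords:** port operations; navigation channels; anchorage areas; forecast horizon; online matching

## 1 Introduction

Vessels enter and leave the terminal basin of a container port through a navigation channel whose depth varies with the tide. The terminals decide when vessels berth and unberth. The vessel traffic service (VTS) operator then decides when each vessel uses the channel. An incoming vessel that crosses early, or an outgoing vessel that cannot cross at once, occupies one of a few staging anchorages in the basin.

Jia, Li, and Xu (2019) model these decisions and solve the model by Lagrangian relaxation. They assume that the complete berth plan is given, and suggest a rolling horizon for use when the data change. In this paper, we ask whether a rolling horizon can be made lossless. Is there an amount of advance notice, independent of the length of the plan, with which the operator can execute on time every plan that can be executed on time at all?

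There is a reason to expect a negative answer. At high water, the operator must choose between a shallow-draft vessel with an early deadline and a deep-draft vessel with a later one. The vessel left behind takes a later turn, displacing another vessel, which displaces a third. In heavy traffic, the effect can last indefinitely. We show that although the effect of the choice is unbounded in time, the information needed to make it correctly is not.

Optimization models for channel traffic, such as those of Lalla-Ruiz, Shi, and Voß (2018) and Li and Jia (2019), take all vessel data as input. Belov et al. (2015) experiment with limited visibility horizons at a tidal coal port. A lookahead that guarantees a correct first decision is called a forecast horizon; see Chand, Hsu, and Sethi (2002). Such horizons need not exist, as Prat et al. (2024) show for energy storage.

The closest theoretical work concerns unit-time jobs. Without tides or anchorage limits, the earliest-deadline rule is optimal and needs no lookahead (Glover 1967). When each job may use an arbitrary set of future time slots, Riedel (2001) shows that the best deterministic competitive ratio for the number of jobs served is $3/2$; see also Berenbrink, Riedel, and Scheideler (1999). For weighted jobs, no finite lookahead gives optimality even without tides (Böhm et al. 2019). Nested tidal windows are a form of inclusive processing sets (Leung and Li 2008), and the anchorages act as the output and input buffers studied offline by Hall, Posner, and Potts (1998a, 1998b). To our knowledge, no lossless bounded-lookahead rule was known for jobs with release times, deadlines, and nested availability, with or without buffers.

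We make two contributions. First, for uniform anchorages, we determine the exact forecast horizon for punctual service and give a rule that attains it. The rule uses a matching test to choose between the earliest deadline and the deepest draft. Second, we determine what happens when the windows are not nested, when the channel has spare capacity, and when late berthing is allowed. We also extend the rule to general layouts, provided that vessels may slow down and additional anchorages are available.

Section 2 defines the problem and states the main theorem. Section 3 develops the rule. Section 4 varies the assumptions, and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Definition and Forecast Horizon

We first recall problem $\mathbf P$ of Jia, Li, and Xu (2019). Time is integer and runs from $0$ to $T$. The channel has an incoming lane and an outgoing lane. Each lane admits one vessel per time unit, and a crossing takes $\bar\tau$ units. A vessel must cross within one of its tidal windows. The windows of a deeper vessel are contained in those of a shallower one.

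Incoming vessel $i$ may enter the channel from time $A_i$ onward and must berth in $[B_i,\bar B_i]\subseteq[0,T]$. It is tardy if it berths after $B_i$. Outgoing vessel $i$ unberths at $E_i$ and is tardy if it clears the channel after $D_i$.

A vessel travels between the channel and its berth $b(i)$ either directly, in time $\tau_{0,b(i)}$, or through one of $m$ staging anchorages. Anchorage $k$ is at travel time $\tau'_{0k}$ from the channel and $\tau''_{k,b}$ from berth $b$. It holds one vessel, which occupies it at every integer time from arrival through departure.

We call a solution *punctual* if every vessel is served and none is tardy. These are the solutions of $\mathbf P$ with zero cost. For general travel times, Jia, Li, and Xu show that deciding whether one exists is strongly NP-hard. Except in Section 4.4, we assume that the anchorages are *uniform*:

(i) The travel times $\tau'_{0k}=\tau'$ and $\tau''_{k,b}=\tau''_b$ do not depend on $k$.

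(ii) The detour is one time unit, i.e., $\tau'+\tau''_b=\tau_{0,b}+1$ for every berth $b$.

The illustrative example in their Section 2 has this form.

It is convenient to measure time at the anchorages. An incoming vessel that enters the channel at time $x$ is said to use *slot* $x+\bar\tau+\tau'$. An outgoing vessel that enters at time $x$ uses slot $x-\tau'+1$. The slots that give punctual service form a *service window* $[a_i,d_i]$, where

$$
\begin{aligned}
a_i&=A_i+\bar\tau+\tau', & d_i&=B_i-\tau_{0,b(i)}+\tau' &&\text{(incoming)},\\
a_i&=E_i+\tau_{0,b(i)}-\tau'+1, & d_i&=\min\{D_i-\bar\tau,\,T\}-\tau'+1 &&\text{(outgoing)}.
\end{aligned}\tag{1}
$$

An incoming vessel using slot $u$ *waits* at times $u,\dots,d_i-1$. An outgoing vessel using slot $u$ waits at times $a_i,\dots,u-1$. By (i) and (ii), these are exactly the times at which it is at anchor, and a vessel that does not wait travels directly.

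Let the *tidal set* $S_i$ be the set of slots in which the tide allows vessel $i$ to cross. Within a lane, the tidal sets are nested: of any two, one contains the other. After a common translation, we number the slots $1,2,\dots$. We obtain the following problem.

**Problem $\mathbf Q$.** Give each vessel $i$ a slot in $[a_i,d_i]\cap S_i$ so that vessels in the same lane receive distinct slots and at most $m(s)$ vessels wait at each time $s$.

We take $m(s)=m$ except in Section 4.4, but Theorem 1(a) holds for any capacity profile. Waiting intervals can be assigned to anchorages greedily in order of their starting times. Hence the solutions of $\mathbf Q$ correspond to the punctual solutions of $\mathbf P$. Conversely, every one-lane instance of $\mathbf Q$ arises from $\mathbf P$: use the tidal window $[x,x'+\bar\tau]$ for each maximal run $x,\dots,x'$ of permitted entry times. All our lower bounds use one lane.

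A *rule with lookahead $L$* fills the slots in chronological order, deterministically and irrevocably. When filling slot $t$, it knows the whole tide table, the vessels with $a_i\le t+L$, and $m(s)$ for $s\le t+L$. In clock time, the required notice differs from $L$ by at most a constant determined by the travel times. A rule is *lossless* if it solves every feasible instance. Throughout, $W\ge1$ is a bound on $d_i-a_i$.

A simple example illustrates the difficulty. Let $W\ge2$ and $m=1$, and consider three incoming vessels.

- Deep vessels can use slots $1$ and $W+1$. Shallow vessels can also use slot $W$.
- Vessel $p$ is shallow and has window $[1,W]$.
- Vessel $q$ is deep and has window $[1,W+1]$.
- The third vessel is shallow and has window $[W,W]$ or $[W+1,W+1]$.

In the first case, the only solution sends $p$ in slot $1$ and $q$ in slot $W+1$. In the second case, the only solution sends $q$ in slot $1$ and $p$ in slot $W$. Thus neither earliest deadline first nor deepest draft first is lossless. Moreover, a rule with lookahead $W-2$ cannot distinguish the two cases in slot $1$.

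The following theorem shows that no instance, however long, requires more lookahead than this one.

**Theorem 1** *Consider problem $\mathbf Q$, with nested tidal sets and $d_i-a_i\le W$ for all vessels.*

*(a) There is a lossless rule with lookahead $W-1$. Its running time is polynomial in the numbers of vessels and slots.*

*(b) For $W\ge2$, no rule with lookahead $W-2$ is lossless.*

**Remark 1** Re-optimizing the visible part of the plan does not by itself give part (a). In the second case of the example, lookahead $W-1$ reveals only $p$ and $q$ in slot $1$. Either choice is optimal for these two vessels, but only one is safe.

## 3 Rolling-Horizon Rule

We first treat one lane without an anchorage limit. We then show how the same rule coordinates the two lanes.

### 3.1 The Single-Lane Subproblem

Fix a lane and a slot $t$. Let $V$ be the set of vessels not yet sent, including those not yet visible. In all the bipartite graphs below, vessel $i$ is adjacent to slot $u$ if $u\in[a_i,d_i]\cap S_i$. A vessel of $V$ is *eligible* if it can use slot $t$. A vessel is *essential* in a graph if every maximum matching covers it, and is *surplus* otherwise.

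For $s\ge t$, let $G^s$ be the graph on $V$ and the slots $t+1,\dots,s$. Sending a surplus vessel now does not reduce the number of vessels that the later slots can serve. We would therefore like to send one whenever possible. However, which vessels are surplus can depend on the distant future.

We use a local test instead. For an eligible vessel $q$, let $H_q$ be the graph on

$$\{i\in V: d_i<d_q\}\qquad\text{and}\qquad\{u>t: u\notin S_q\}.$$

It contains the vessels more urgent than $q$ and the slots too shallow for $q$. We say that $q$ *outranks* an eligible vessel $p$ if $d_p<d_q$ and $p$ is essential in $H_q$. Informally, $p$ is then provided for by water that $q$ cannot use.

The *shallow-water rule* fills slot $t$ as follows.

Step 1: List the eligible vessels in nondecreasing order of $d_i$, with smaller tidal sets first in case of ties. If there are none, leave the slot empty.

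Step 2: Let $p$ be the first vessel. For each later vessel $q$ in turn, set $p\leftarrow q$ if $q$ outranks $p$.

Step 3: Send $p$.

Let $d^*$ be the largest deadline of an eligible vessel. The rule uses only the eligible vessels and the vessels with $d_i<d^*$. The next lemma shows that its comparisons are nevertheless valid for every future.

**Lemma 1** *Let $p$ be listed before $q$ in Step 1, and let $s\ge t$.*

*(a) If $q$ outranks $p$ and $p$ is surplus in $G^s$, then $q$ is surplus in $G^s$.*

*(b) If $q$ does not outrank $p$ and $q$ is surplus in $G^s$, then $p$ is surplus in $G^s$.*

Let $\nu(s)$ be the size of a maximum matching between all vessels of the lane and the slots $1,\dots,s$.

**Lemma 2** *For every $s$, the shallow-water rule sends exactly $\nu(s)$ vessels in slots $1,\dots,s$.*

Lemma 2 does not assume that all vessels can be served. Thus the rule is also optimal for the number of vessels served in an overloaded lane with no anchorage limit.

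### 3.2 Sharing the Anchorages

We apply the shallow-water rule directly to the outgoing lane. With $\nu_{\rm out}$ denoting the function $\nu$ of that lane, define

$$o(s)=\big|\{i\text{ outgoing}: a_i\le s\}\big|-\nu_{\rm out}(s).$$

In every solution, at least $o(s)$ outgoing vessels wait at time $s$. By Lemma 2, on a feasible instance the rule serves all outgoing vessels and attains this bound for all $s$ simultaneously. Note that $o(s)$ depends only on vessels with $a_i\le s$.

The incoming lane must sometimes stay empty to protect the anchorages. Let $n(s)$ be the number of incoming vessels with $d_i\le s$. Let $I(s)$ be the number of empty incoming slots among $1,\dots,s$. If all incoming vessels are served, then $s-I(s)-n(s)$ of them wait at time $s$. Since $I$ is nonnegative and nondecreasing, they fit into the remaining capacity $m(s)-o(s)$ at all times if and only if

$$I(s)\ \ge\ \varphi(s):=\max\Big\{0,\ \max_{1\le s'\le s}\big[s'-n(s')-m(s')+o(s')\big]\Big\}\quad\text{for all }s.\tag{2}$$

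We enforce (2) by the familiar device of dummy jobs. Put $\varphi(0)=0$. For each $s$, add $\varphi(s)-\varphi(s-1)$ *dummy vessels* with window $[1,s]$ and no tidal restriction. Apply the shallow-water rule to the enlarged incoming lane, listing real vessels before dummies with the same deadline. Sending a dummy means leaving the slot empty.

Dummies with distant deadlines are eligible long before the operator knows that they exist. The next lemma shows that this does no harm.

**Lemma 3** *On a feasible instance, the shallow-water rule serves all real and dummy incoming vessels. If a real vessel is eligible in slot $t$, let $d^*$ be the largest deadline of such a vessel. The decision in slot $t$ is then determined by the earlier decisions, the eligible real vessels, the real incoming vessels with $d_i<d^*$, and the values $\varphi(s)$ for $s<d^*$.*

## 4 Sensitivity to the Assumptions

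### 4.1 Windows That Are Not Nested

Other restrictions on a crossing need not be nested. For example, a deep vessel needs high water, while a tall vessel may need low water to pass under a bridge. Together with Theorem 1, the next result shows that nesting is exactly the condition needed when the restrictions are periodic and some vessels are unrestricted.

**Theorem 2** *Let the tidal sets be drawn from a family of sets with common period $\Pi$ that includes the set of all slots. If the family is not nested, then no rule with finite lookahead is lossless, even for $W=\Pi$, $m=1$, and outgoing vessels only. This remains true if the rule may use unlimited anchorages.*

### 4.2 Varying the Channel Capacity

A *$c$-lane rule* may send $c$ vessels per slot in each direction. We require it to serve punctually every instance that is feasible with one lane in each direction.

**Theorem 3** *Consider problem $\mathbf Q$ with nested tidal sets and $d_i-a_i\le W$. Let $c\ge1$ and $L\ge0$ be integers, and let $\kappa_c=(c+1)\big((c+1)^c-1\big)/c$.*

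*(a) If $W+1\le c(L+2)$, then some $c$-lane rule with lookahead $L$ serves every feasible instance punctually, using at most $(c+1)m$ anchorages.*

*(b) If $W\ge cL+\kappa_c$, then no $c$-lane rule with lookahead $L$ serves every feasible instance punctually, even with unlimited anchorages.*

For fixed $c$ and enough anchorages, the least sufficient lookahead is therefore $W/c+O(1)$. This need for notice is caused entirely by the tide, since otherwise the earliest-deadline rule would suffice.

### 4.3 Allowing Berthing Tardiness

Suppose now that tardiness is accepted and the goal is only to satisfy every service request. For an incoming vessel, compute $d_i$ in (1) from $\bar B_i$, and let $\beta_i\le d_i$ be the value computed from $B_i$. The vessel waits at times $u,\dots,\beta_i-1$ if it uses a slot $u<\beta_i$, and otherwise travels directly. Outgoing vessels have the last slot as their common deadline. In this subsection, $W$ bounds only the incoming windows.

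**Theorem 4** *Assume uniform anchorages and nested tidal sets, and allow tardiness as above.*

*(a) Some rule with lookahead $W-1$ and $m+W$ anchorages satisfies all requests whenever this is possible with $m$ anchorages.*

*(b) Let $W\ge3$. If a rule with finite lookahead satisfies all requests whenever this is possible with one anchorage, then it uses at least $\lfloor (W+1)/4\rfloor$ anchorages on some such instance.*

Thus the forecast horizon of Theorem 1 is a property of punctual service. An operator with complete foresight can use berthing slack in ways that no rolling horizon can reproduce.

### 4.4 Varying the Layout

Consider arbitrary travel times satisfying $\tau_{0,b}\le\tau'_{0k}+\tau''_{k,b}$. Define

$$\tau'=\max_k\tau'_{0k},\qquad \tau''_b=\max\Big\{\max_k\tau''_{k,b},\ \tau_{0,b}+1-\tau'\Big\},\qquad \delta_i=\tau'+\tau''_{b(i)}-\tau_{0,b(i)}\ge1.$$

Define slots and service windows as in Section 2. Let $\gamma(s)$ count the incoming vessels with $a_i\le s$ and $d_i-\delta_i<s<d_i$, together with the outgoing vessels with $a_i\le s<a_i+\delta_i-1$. These are vessels about to berth or just unberthed. Let $\Gamma=\max_s\gamma(s)$, which is zero for uniform anchorages.

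**Corollary 1** *Suppose that $\mathbf P$ has a punctual solution with $m$ anchorages and that $d_i-a_i\le W$ for all vessels. Then a rule with lookahead $W-1$ serves all vessels punctually, provided that vessels may slow down in the basin and $\Gamma$ additional anchorages are available within travel times $\tau'$ and $\tau''_b$. No vessel $i$ is under way in the basin for more than $\tau'+\tau''_{b(i)}$ time units.*

**Remark 2** Slowing down cannot simply be omitted. Take a detour of two units, no tide, and ample anchorages. An outgoing vessel at fixed speed then cannot use slot $a_i+1$. Consider the windows $[1,1]$, $[1,4]$, and $[u,u+2]$ for $u=3,\dots,N$, where $N\ge4$. Add a last window $[z,z]$ with $z\in\{N+1,N+2\}$. Working backward, each vessel $[u,u+2]$ with $u\equiv z\pmod 2$ must use slot $u$. Vessel $[1,4]$ must therefore use slot $3$ if $z$ is even and slot $4$ if $z$ is odd. Both instances are feasible, since the remaining vessels can use their deadlines. As $N$ is arbitrary, no finite lookahead is lossless.

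## 5 Conclusions

For uniform anchorages, we have shown that punctual service has a forecast horizon of exactly $W-1$ slots, whatever the tide and the length of the berth plan. The reason is that nested tidal windows allow any two waiting vessels to be ranked by a local test that remains valid for every future. Spare channel capacity, together with additional anchorages, shortens the horizon proportionally. Non-nested windows, berthing slack with scarce anchorages, and longer detours at fixed speed can each destroy it.

Our guarantees concern plans that are disclosed gradually but are not revised after disclosure. Future research could allow bounded revisions. It would also be useful to know whether Theorem 3(a) holds with only $m$ anchorages, and how much tardiness cost a bounded lookahead must concede when no punctual solution exists.

## Appendix: Proofs

We use the following standard property of bipartite matchings (Dulmage and Mendelsohn 1958).

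**Fact.** *If slot $u$ is adjacent to a surplus vessel, then every maximum matching $M$ matches $u$ to a surplus vessel.*

To see this, let $i$ be a surplus neighbor of $u$, and compare $M$ with a maximum matching that misses $i$. This gives an even $M$-alternating path, possibly trivial, from a vessel missed by $M$ to $i$. All vessels on the path are surplus, so we are done if $u$ lies on it. Otherwise, switch $M$ along the path. The resulting maximum matching misses $i$, so it covers $u$, with the same partner as in $M$. Giving $u$ to $i$ shows that this partner is surplus.

### A.1 Proof of Lemma 1

Write $G=G^s$. Since $p$ and $q$ are eligible, $a_p,a_q\le t$.

(a) Let $M$ be a maximum matching of $G$ that misses $p$. Suppose that $q$ is essential in $G$, and let $z$ be its slot in $M$. By the Fact, $z$ is adjacent to no surplus vessel of $G$.

Build a set $Y$ starting from $\{p\}$. Whenever a member of $Y$ is adjacent in $G$ to a slot $u\notin S_q$, add the $M$-partner of $u$. By the Fact, these partners exist and all members of $Y$ are surplus in $G$.

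We show by induction that $d_i<z$ for all $i\in Y$. First, $a_i\le z$ and $S_i\not\subseteq S_q$:

- For $i=p$, we have $a_p\le t<z$. Also, $p$ has a neighbor in $H_q$ because it is essential there.
- If $i$ was added through a slot $u$ adjacent to an earlier member $i'$, then $a_i\le u\le d_{i'}<z$ and $u\in S_i\setminus S_q$.

Nesting now gives $z\in S_q\subseteq S_i$. Since $i$ is not adjacent to $z$, we must have $d_i<z$.

As $z\le\min\{d_q,s\}$, all of $Y$ lies in $H_q$, and every neighbor of $Y$ in $H_q$ is a slot of $G$. Let $R$ be the set of these neighbors. By construction, $M$ matches $R$ onto $Y\setminus\{p\}$, using edges of $H_q$.

Take any maximum matching of $H_q$. Each of its edges that meets $Y\cup R$ has an end in $R$, so there are at most $|R|$ such edges. Replace them by the $|R|$ edges of $M$ just described. The result is a maximum matching of $H_q$ that misses $p$. This contradicts the assumption that $q$ outranks $p$.

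(b) If $d_p=d_q$, then $S_p\subseteq S_q$, so every neighbor of $p$ in $G$ is a neighbor of $q$. Take a maximum matching that misses $q$, and give the slot of $p$, if any, to $q$. This shows that $p$ is surplus.

Otherwise, $d_p<d_q$ and $p$ is surplus in $H_q$. Let $Y$ be the set of vessels that are surplus in $H_q$ and essential in $G$, and suppose that $p\in Y$. Let $M$ be a maximum matching of $G$, and let $M'$ be a maximum matching of $H_q$ that misses $p$.

Consider $i\in Y$, and let $u$ be its slot in $M$. By the Fact, $u$ is adjacent to no surplus vessel of $G$, and in particular not to $q$. Since

$$a_q\le t<u\le d_i<d_q,$$

it follows that $u\notin S_q$. Thus $iu$ is an edge of $H_q$. By the Fact applied to $H_q$, the matching $M'$ assigns $u$ to a vessel $i'$ that is surplus in $H_q$. Vessel $i'$ is also adjacent to $u$ in $G$, so it is essential in $G$. Hence $i'\in Y\setminus\{p\}$.

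The map $i\mapsto i'$ is an injection of the finite set $Y$ into $Y\setminus\{p\}$, which is impossible. Therefore $p$ is surplus in $G$. ∎

### A.2 Proof of Lemma 2

Fix $s$ and consider a slot $t\le s$. Let $G=G^s$, let $G^+$ be $G$ with slot $t$ added, and let $\mu$ denote the size of a maximum matching. If no vessel is eligible, then $\mu(G^+)=\mu(G)$.

Otherwise, let $p$ be the vessel sent. By Lemma 1, Step 2 maintains the following property: if any vessel examined so far is surplus in $G$, then so is the current choice. We claim that

$$\mu(G^+)=1+\mu(G-p).\tag{3}$$

The right side is at most the left side because $p$ is eligible. If $\mu(G^+)=\mu(G)$, the reverse inequality is immediate. If $\mu(G^+)=\mu(G)+1$, then a maximum matching of $G^+$ uses slot $t$. Deleting that edge shows that some eligible vessel is surplus in $G$. Hence $p$ is surplus and $\mu(G-p)=\mu(G)$, which proves (3).

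Consequently, the number of vessels already sent, plus the maximum number that can still be sent by slot $s$, never changes. It equals $\nu(s)$ initially, and it equals the number sent once slot $s$ has passed. ∎

### A.3 Proof of Lemma 3

Take a solution of $\mathbf Q$. At least $o(s)$ outgoing vessels wait at each time $s$, so its incoming part satisfies (2). We can therefore give the empty incoming slots, in chronological order, to the dummies in deadline order. Thus the enlarged lane has a matching that covers all its vessels. Its tidal sets are still nested, so the rule serves them all by Lemma 2.

If $q$ is a dummy, then $H_q$ has no slots, and $q$ outranks no vessel. A dummy is therefore sent only when it is first in the list. Since no vessel misses its deadline, every unsent dummy is eligible. It follows that each slot without a real vessel takes the next dummy in deadline order, as long as any remain. The dummies sent before slot $t$ are thus the first $I(t-1)$, or all of them if there are fewer. In particular, the unsent dummies with deadlines below $d^*$ are determined by $I(t-1)$ and the values $\varphi(s)$ for $s<d^*$.

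A dummy with deadline at least $d^*$ is listed after every eligible real vessel and outranks no vessel. It also belongs to no graph $H_q$ with $q$ real and eligible. It therefore has no effect on the decision. ∎

### A.4 Proof of Theorem 1

Part (b) follows from the example in Section 2.

For part (a), operate the two lanes as in Section 3.2, leaving an incoming slot empty when no real vessel is eligible. On a feasible instance, Lemma 2 shows that all outgoing vessels are served and exactly $o(s)$ wait at time $s$. By Lemma 3, all incoming vessels and dummies are served. Hence (2) holds, and at most $m(s)$ vessels wait in total.

In either lane, an eligible real vessel has $a_i\le t$, so $d^*\le t+W$. Every real vessel with $d_i<d^*$ has $a_i\le t+W-1$ and is visible. The values $\varphi(s)$ for $s<d^*$ depend only on visible vessels and capacities. Thus lookahead $W-1$ suffices.

Each comparison takes two maximum matching computations, and each value $o(s)$ takes one. On a feasible instance there are no more dummies than slots, and the rule can stop if it finds $\varphi(s)>s$. The running time is therefore polynomial. ∎

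### A.5 Proof of Theorem 2

Choose incomparable sets $S$ and $S'$ in the family. By periodicity, for any $N\ge1$ there are slots

$$x_0<y_1<x_1<\dots<y_N<x_N$$

with $x_j\in S\setminus S'$ and $y_j\in S'\setminus S$, where each of the two sequences has spacing $\Pi$. Block every other slot $u$ in $[x_0,x_N]$ by an unrestricted outgoing vessel with window $[u,u]$. Add the following outgoing vessels:

- a vessel with tidal set $S$ and window $[x_{j-1},x_j]$, for $j=1,\dots,N$;
- an unrestricted vessel with window $[x_0,y_1]$;
- a vessel with tidal set $S'$ and window $[y_j,y_{j+1}]$, for $j=1,\dots,N-1$.

Each of them can use only the two ends of its window. Call the first group the $x$-chain and the other two groups the $y$-chain. Finally, add an unrestricted vessel that blocks either $x_N$ or $y_N$.

Working backward, every vessel in the blocked chain must use the left end of its window. In particular, that chain must receive slot $x_0$. The other chain can use right ends, and then at most one vessel waits at any time. Both instances are therefore feasible with $m=1$, and they require different decisions in slot $x_0$. If $y_N>x_0+L$, a rule with lookahead $L$ cannot distinguish them in that slot. ∎

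### A.6 Proof of Theorem 3

(a) Partition the possible window lengths $0,\dots,W$ into at most $c$ groups, each with at most $L+2$ consecutive values. In each direction, give each group its own lane. Each resulting class of vessels is feasible on its own with $m$ anchorages. Operate it as a separate instance, as in Section 3.2.

If $q$ is eligible in slot $t$, and $i$ is in the same class with $d_i<d_q$, then

$$a_i\le a_q-1+(d_q-a_q)-(d_i-a_i)\le t+L.$$

For an incoming class taken on its own, $o(s)=0$, so $\varphi(s)$ depends only on its vessels with $d_i\le s$. Hence lookahead $L$ supplies all the required information.

Each incoming class uses at most $m$ anchorages. Fix a solution of the original instance. At every time, each outgoing class has no more waiting vessels than it has in that solution. The outgoing classes together therefore use at most $m$ anchorages.

(b) All vessels are incoming. Let $N=(c+1)^c$ and $n_g=(c+1)^{c-g}$ for $g=0,\dots,c$. Set $t_1=1$ and $t_{g+1}=t_g+n_g+L$.

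For $g=1,\dots,c$, *stage $g$* consists of the slots $t_g,\dots,t_g+n_g-1$, each of depth $N$. For $j=1,\dots,N$, slot $z_j=t_{c+1}+j-1$ has depth $j$. All other slots have depth zero. A vessel of *type $j$* has draft $j$ and deadline $z_j$. After stage $c$, it can use only slot $z_j$.

Let $J_0=\{1,\dots,N\}$. Given a set $J_{g-1}$ of $n_{g-1}$ types, let one vessel of each of these types arrive in slot $t_g$. The rule sends at most $cn_g$ vessels during stage $g$. Thus at least $n_{g-1}-cn_g=n_g$ types in $J_{g-1}$ have no vessel sent during that stage. Let $J_g$ consist of $n_g$ of them. This choice is legitimate because arrivals in slot $t_{g+1}$ or later are invisible throughout stage $g$.

The set $J_c$ has one element $j$. Let one more vessel of type $j$ arrive in slot $t_{c+1}$. The rule now has $c+1$ vessels that need slot $z_j$, and it fails.

The instance is nevertheless feasible with one lane. In stage $g$, send the $n_g$ newly arrived vessels whose types lie in $J_g$. Exactly one vessel of each type remains, and it uses its deadline slot. This solution needs at most $\sum_{g=1}^c n_g=(N-1)/c$ anchorages. The longest window has length

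$$z_N-1=cL+\frac{N-1}{c}+N-1=cL+\kappa_c\le W.\qquad∎$$

### A.7 Proof of Theorem 4

(a) Apply the shallow-water rule to each lane without dummies. By Lemma 2, all vessels are served and at most $m$ outgoing vessels wait at any time. The outgoing deadlines are equal, so that lane needs no lookahead. The incoming lane needs lookahead at most $W-1$. An incoming vessel that uses slot $u$ and waits at time $s$ satisfies $u\le s<\beta_i\le u+W$. There are only $W$ such slots $u$, so at most $W$ incoming vessels wait at once.

(b) Let $r=\lfloor(W+1)/4\rfloor$, let $L$ be the lookahead, and choose $N\ge1$ with $2rN\ge L$. For $j=1,\dots,r$, slot $j$ has depth $h_j=2(r-j+1)$. These slots are followed by $N+1$ *rounds*. Each round has $2r$ slots, with depths $2r,2r-1,\dots,1$. All vessels are incoming.

- For $j=1,\dots,r$, two *initial* vessels arrive in slot $j$. Vessel $p_j$ has draft $h_j$ and $\beta=r+1$. Vessel $p'_j$ has draft $h_j-1$ and $\beta=j+1$. Their deadline is the end of round $1$.
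- For $\rho=1,\dots,N$, a *batch* with one vessel of each draft $1,\dots,2r$ arrives at the start of round $\rho$. Its deadline is the end of round $\rho+1$.
- In *instance $j$*, where $1\le j\le r$, there are also $j$ *final* vessels, with the drafts of $p'_1,\dots,p'_{j-1},p_j$. Their window is round $N+1$.

Batch vessels and final vessels have $\beta_i=a_i$, so they never wait. All windows have length at most $4r-1\le W$. There is exactly one initial vessel of each draft.

Instance $j$ can be served with one anchorage. Send $p'_1,\dots,p'_{j-1},p_j$ in slots $1,\dots,j$. Their waiting intervals are $\{1\},\dots,\{j-1\},\{j,\dots,r\}$, which are disjoint. Every other vessel uses a slot whose depth equals its draft. For the $j$ drafts already sent, the vessel of batch $\rho$ goes in round $\rho$, and the final vessel goes in round $N+1$. For each remaining draft, the initial vessel goes in round $1$ without waiting, and the vessel of batch $\rho$ goes in round $\rho+1$.

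Next, we show that every solution of instance $j$ sends $p_j$ in slot $j$, however many anchorages it uses. There are $2j-1$ drafts that are at least $h_j$. The number of vessels with these drafts is

$$(2j-1)(N+1)+j.$$

This is also the number of slots of depth at least $h_j$. Each such slot must therefore carry such a vessel. In particular, slot $j$ must carry a vessel of draft exactly $h_j$, and $p_j$ is the only one that has arrived.

The final vessels are invisible during slots $1,\dots,r$. The rule thus makes the same decisions in these slots in all $r$ instances. It must send $p_j$ in slot $j$ for every $j$, and all $r$ of these vessels wait at time $r$. ∎

### A.8 Proof of Corollary 1

We use the slot numbering of (1) before translation. Take a punctual solution of $\mathbf P$. By the triangle inequality, each vessel uses a slot $u\in[a_i,d_i]$.

An incoming vessel with $u<d_i$ reaches an anchorage no later than time $u$ and leaves no earlier than $B_i-\tau''_{b(i)}=d_i-\delta_i$. An outgoing vessel with $u>a_i$ reaches one no later than $E_i+\tau''_{b(i)}=a_i+\delta_i-1$ and leaves no earlier than $u-1$. Hence every vessel that waits at time $s$ in the sense of $\mathbf Q$ is either at anchor or counted by $\gamma(s)$.

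Problem $\mathbf Q$ is therefore feasible with $m(s)=m+\gamma(s)$. Since $\gamma(s)$ depends only on vessels with $a_i\le s$, Theorem 1(a) solves this instance with lookahead $W-1$.

We execute that solution as follows. A vessel that waits fewer than $\delta_i$ units travels directly and absorbs the wait by slowing down. Any other vessel takes exactly $\tau'$ and $\tau''_{b(i)}$ units on its two legs. It anchors during $[u,d_i-\delta_i]$ if incoming, and during $[a_i+\delta_i-1,u-1]$ if outgoing. These intervals lie within the waiting intervals of $\mathbf Q$ and do not depend on the anchorage chosen. Thus $m+\Gamma$ anchorages suffice. ∎

The adversary in Section A.6, which repeatedly narrows a set of types, adapts the lower-bound technique of Azar, Naor, and Rom (1995) for online assignment.
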